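\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bd}{\bar d}
\newcommand{\dC}{\delta_{\rm CON}}

\begin{document}
\title{Exact security exponents of interactive bit-string commitment over symmetric and Gaussian channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many uses of a noisy channel are needed for bit-string commitment with exponentially small errors. Binding is measured by Hayashi's condition for a dishonest sender, i.e., by the second largest acceptance probability. We prove a converse for additive noise channels that covers all interactive protocols, including those in which the receiver's messages depend on his channel outputs. It gives exact results for every $q$-ary symmetric channel and for the Gaussian channel without a power constraint. First, we determine the optimal min-entropy equivocation rate as a function of the verification and binding exponents, in the range where this rate is at least the binding exponent. Second, we show that committing to $\kappa$ bits with verification error, binding error, and leaked mutual information at most $2^{-\kappa}$ takes $(1+o(1))\kappa\log 2/E_0$ channel uses, where $E_0$ is an explicit single-letter quantity. For the Gaussian channel this is about $33\kappa$ uses, although its commitment capacity is infinite. Third, for protocols in which the receiver's messages do not depend on his outputs, we determine the reliability function at every rate above $E_0$, again with mutual information as the measure of leakage. The case of a single committed bit remains open.
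\end{abstract}

\section{Introduction}\label{S1}
\IEEEPARstart{C}{r\'epeau} and Kilian \cite{CK} showed that a noisy channel allows two distrustful parties, Alice and Bob, to realize commitment without computational assumptions. Winter, Nascimento, and Imai \cite{WNI} found the largest rate at which Alice can commit over a discrete memoryless channel. For the Gaussian channel this rate is infinite \cite{NBSI}, and order $n\log n$ bits can be committed with $n$ uses \cite{CDBW}. Hayashi \cite{H} connected commitment with list decoding. He measured concealing by R\'enyi equivocation, and binding by the second largest probability with which a message is accepted. He also treated continuous channels on which dishonest Alice may leave the constellation of honest Alice.

These results concern errors that merely tend to zero. In cryptography one first fixes a security level $\kappa$ and asks for errors at most $2^{-\kappa}$. Two problems then appear.
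\begin{description}
\item[(P1)] The capacity does not say how many channel uses a given security level costs. The paper \cite{WNI} asked for the reliability function of commitment. To our knowledge, no positive value of it has been determined, even for the binary symmetric channel.
\item[(P2)] A converse has to cover protocols in which Bob's messages depend on his channel outputs. When errors are exponentially small, atypical noise matters, and a fixed channel behaves much like an unfair noisy channel \cite{DKS}. The converse for unfair channels in \cite{CDN} excludes output-dependent messages by assumption. In secret key agreement, such messages are known to help \cite{Maurer}.
\end{description}

In the first step, we address (P2) for additive noise channels. We split the noise into two dependent parts and place an observer between them. Dishonest Alice and dishonest Bob can both imitate this observer, each at some exponential cost. Output-dependent messages move cost from one party to the other, but they do not change the total. We then exchange the two parts of the noise, one coordinate at a time, and show that both attacks become affordable at adjacent steps. This gives Theorem \ref{TC}.

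In the second step, we show that this converse is tight for $q$-ary symmetric channels and for the Gaussian channel without a power constraint. Theorem \ref{TE} gives the optimal R\'enyi equivocation rate for all sufficiently large orders, provided that the binding exponent does not exceed the min-entropy rate.

In the third step, we turn to (P1) for the same channels, with concealing measured by mutual information. Theorem \ref{TK} gives the exact asymptotic cost of committing to a $\kappa$-bit string at security level $\kappa$, over all interactive protocols. It is about $104\kappa$ uses of the binary symmetric channel with crossover probability $1/4$, and about $33\kappa$ uses of the Gaussian channel. No amount of power lowers the second number. Theorem \ref{TR} gives the reliability function at all higher rates, for protocols restricted as in \cite{CDN}.

Section \ref{S2} reviews existing results. Section \ref{S3} formulates the problem, and Section \ref{S4} introduces the information quantities. Section \ref{S5} states the results for equivocation, and Section \ref{S6} applies them to bit-string commitment. Sections \ref{S7} and \ref{S8} prove the converse and direct parts.

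\section{Review of existing results for bit-string commitment}\label{S2}
All logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence.

\begin{proposition}[\cite{WNI,H}]
Let the input alphabet be finite, and assume that no output distribution is a mixture of the others. Then the commitment capacity is $\max_P H(X|Y)_P$. \hfill$\square$
\end{proposition}

The construction in \cite{WNI} implicitly gives a positive error exponent below capacity. The paper \cite{H} gives an inner bound for the R\'enyi equivocation rate, with a binding error bound of order $1/n$. Tyagi and Watanabe \cite{TW} proved a one-shot converse and a strong converse when the resource is a pair of correlated sources. None of these results determines an exponent.

Several of our tools are taken from earlier work. Damg{\aa}rd, Kilian, and Salvail \cite{DKS} split the noise into two \emph{independent} parts to identify trivial unfair channels. The idea that the receiver can run the procedure that extracts the committed value appears in \cite{CF}. Bounding exponents by a change of channel goes back to Haroutunian \cite{Har}. Our protocol follows the pattern of \cite{DKS,CDN}, with the interactive hashing of \cite{NOVY,CKS} and the privacy amplification bound of \cite{H11}. The main new ingredient is the treatment of dependent parts of the noise under arbitrary interaction, in Section \ref{S7}.

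\section{Problem setting}\label{S3}
\subsection{Channels and protocols}
Let $\G$ be a finite abelian group with the counting measure $\mu$, or $\RR$ with the Lebesgue measure $\mu$. The channel maps $x\in\G$ to $x+N$. The noise $N$ has law $W$ with a positive density $w$, and it is independent across uses. Alice may use every input in $\G$.

Alice has a message $M$ in a set of size $\sM\ge2$. In the Commit Phase, she uses the channel $n$ times. Before, between, and after these uses, the parties exchange finitely many noiseless messages from countable sets, following a fixed schedule. Both have private randomness. In the Reveal Phase, they use only the noiseless channel. Alice announces a message, and Bob accepts or rejects it.

A protocol is called \emph{output-independent} when honest Bob's messages in the Commit Phase depend only on his randomness and on earlier noiseless messages. Among our converse statements, only Theorem \ref{TR} assumes this property.

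\subsection{Security conditions}
Let $B$ be Bob's view at the end of the Commit Phase. For $\alpha\in(1,\infty]$, the conditional R\'enyi entropy \cite{Arimoto} is
\begin{align}
H_\alpha(M|B):=-\frac{\alpha}{\alpha-1}\log K_\alpha,\qquad K_\alpha:=\E\,\|P_{M|B}\|_\alpha ,
\end{align}
where $\frac{\alpha}{\alpha-1}$ is read as $1$ for $\alpha=\infty$. The quantity $K_\alpha$ is nonincreasing in $\alpha$, and $K_\infty$ is Bob's best probability of guessing $M$.

\begin{description}
\item[(A)] Verifiable condition. For every message, honest Bob rejects honest Alice with probability at most $\epsilon_A$.
\item[(B$\alpha$)] Equivocation condition with $r_0$. For uniform $M$ and every strategy of Bob, $H_\alpha(M|B)\ge r_0$.
\item[(CON)] \ Concealing condition. For every law of $M$ and every strategy of Bob, $I(M;B)\le\dC$.
\item[(D)] Binding condition for dishonest Alice. Take any strategy of Alice for the Commit Phase, and for each message $m$ any strategy for opening $m$. Let $p_m$ be the probability that honest Bob accepts $m$, conditioned on Alice's view of the Commit Phase. The expectation of the second largest value among $\{p_m\}_m$ is at most $\delta_D$.
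\end{description}

Conditions (A), (B$\alpha$), and (D) are the interactive forms of the conditions in \cite{H}. Condition (CON) uses mutual information, as in \cite{CDN}. Condition (D) implies the binding condition of \cite{WNI}, which only bounds the probability that two openings are both accepted. Our converse needs (D).

Suppose that $M$ is uniform and that Bob computes a list $\Psi(B)$ of at most $\sL$ messages. The variational formula for the divergence, applied to the indicator of $\{M\in\Psi(B)\}$, gives
\begin{align}
\Pr[M\in\Psi(B)]\le I(M;B)+\log\Big(1+(e-1)\frac{\sL}{\sM}\Big)\le\dC+\frac{2\sL}{\sM}.\label{LIST}
\end{align}

\section{Information quantities}\label{S4}
\subsection{Splittings of the noise}
A \emph{splitting} is a law $Q$ of a pair $(N_1,N_2)\in\G^2$ with a density $f$. We define
\begin{align}
D_0(Q):=D(Q_{N_1+N_2}\|W),\quad
D_1(Q):=D(Q_{N_1}\|W),\quad
D_{2|1}(Q):=D(Q\|Q_{N_1}\times W).
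\end{align}
Thus $D_1(Q)+D_{2|1}(Q)=D(Q\|W\times W)$. When $\G=\RR$, we also require that these three quantities and $\E|N_1|,\E|N_2|$ are finite, and that the conditional density of $N_1$ given $N_1+N_2$ is bounded.

\subsection{Symmetric and Gaussian channels}
Our exact results hold for the following channels.
\begin{description}
\item[(W1)] The $q$-ary symmetric channel: $\G=\mathbb{Z}_q$, $w(0)=1-p$, and $w(u)=p/(q-1)$ for $u\ne0$, where $0<p<1-1/q$. We set $L:=\log\frac{(q-1)(1-p)}{p}$, $d(u):=L\cdot1\{u\neq0\}$, and $\cI:=(0,L)$.
\item[(W2)] The Gaussian channel: $\G=\RR$, and $W$ is the standard normal law. We set $d(u):=u^2/2$ and $\cI:=(0,\infty)$.
\end{description}
Let $\psi(\beta):=\log\int e^{-\beta d(u)}\mu(du)$, and let $W_\beta$ have density $w_\beta:=e^{-\beta d-\psi(\beta)}$. Then $W=W_1$. We put $\bd:=\E\, d(N)$. For $t\in\cI$, let $\beta_t$ be the parameter for which $d$ has mean $t$ under $W_{\beta_t}$. We define
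\begin{align}
h(t)&:=\beta_t t+\psi(\beta_t),&
\Lambda(t)&:=D(W_{\beta_t}\|W)=(1-\beta_t)t+\psi(1)-\psi(\beta_t).
\end{align}
The function $h$ is the entropy of $W_{\beta_t}$, and it increases on $(0,\bd]$. The function $\Lambda$ decreases on $(0,\bd]$, vanishes at $\bd$, and increases afterwards. For $t<\bd$ and $s=\beta_t-1$, the definitions give
\begin{align}
\log\E\,w(N)^s=-\Lambda(t)-s\big(h(t)+\Lambda(t)\big).\label{REN}
\end{align}

For both channels and all $s\ge0$, there are numbers $\varphi(s)$ and $\theta(s)$ such that
\begin{align}
-\log\E\,e^{-s\,d(u+N)}=\varphi(s)+\theta(s)\,d(u)\qquad(u\in\G),\label{AFF}
\end{align}
and $0<\theta(s)\le1$ for $s>0$. Under (W1), this holds because the expectation equals $e^{-sL}+(1-e^{-sL})w(-u)$. Under (W2), $\varphi(s)=\frac12\log(1+s)$ and $\theta(s)=\frac{s}{1+s}$. We define
\begin{align}
\Gamma(\rho,\tau)&:=\max_{s\ge0}\big[\varphi(s)+\theta(s)\rho-s\tau\big],\label{GAM}\\
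E_0&:=\inf_{\rho\le\bd\le\tau}\max\big\{\Lambda(\rho),\Lambda(\tau),\Gamma(\rho,\tau)\big\}.\label{E0}
\end{align}
Here and below, $\rho$, $\sigma$, and $\tau$ belong to $\cI$.

\begin{lem}\label{L1}
Assume (W1) or (W2), and let $\rho\le\bd\le\tau$.
(i) If a splitting $Q$ satisfies $\E\,d(N_1)\ge\rho$ and $\E\,d(N_1+N_2)\le\tau$, then $\Gamma(\rho,\tau)\le D_{2|1}(Q)$.
(ii) There is a splitting $Q$ with $Q_{N_1}=W_{\beta_\rho}$, $D_0(Q)\le\Lambda(\tau)$, and $D_{2|1}(Q)=\Gamma(\rho,\tau)$.
(iii) The function $\Gamma$ is convex and continuous. For $\tau>\bd$, it vanishes when $\rho$ is sufficiently small. \hfill$\square$
\end{lem}

\begin{lem}\label{L2}
Assume (W1) or (W2). Then $0<E_0\le D(W_2\|W)$. For $0<E<E_0$, there are $\sigma<\bd<\tau$ with $\Lambda(\sigma)=\Lambda(\tau)=E$ and $\beta_\sigma<2$. \hfill$\square$
\end{lem}

Both lemmas are proved in the Appendix.

\section{Results for R\'enyi equivocation}\label{S5}
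\subsection{Statements of results}
The following converse holds for every channel of Section \ref{S3}.

\begin{thm}\label{TC}
Let $Q$ be a splitting, and assume that
\begin{align}
E_A>D_0(Q),\qquad \min\{E_D,R\}>D_{2|1}(Q),\qquad E_D+R>D_1(Q)+D_{2|1}(Q).\label{HYP}
\end{align}
For all sufficiently large $n$, no protocol satisfies (A) with $\epsilon_A=e^{-nE_A}$, (D) with $\delta_D=e^{-nE_D}$, and (B$\infty$) with $r_0=nR$. \hfill$\square$
\end{thm}

The direct part is the following.

\begin{thm}\label{TD}
Assume (W1) or (W2). Let $\rho\le\sigma<\bd<\tau$, $\Gamma(\rho,\tau)>0$, and $\eta>0$. For all sufficiently large $n$, there is an output-independent protocol with
$\epsilon_A\le e^{-n(\Lambda(\tau)-\eta)}$ and $\delta_D\le e^{-n(\Gamma(\rho,\tau)-\eta)}$
that has whichever of the following properties we choose.
\begin{description}
\item[(i)] It satisfies (B$\alpha$) with $r_0=\frac{\alpha}{\alpha-1}n(\Lambda(\rho)-\eta)$ for all $\alpha\in[\beta_\rho,\infty]$.
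\item[(ii)] Provided that $\beta_\sigma\le2$, it has any prescribed message size with $\log\sM\le n(h(\sigma)+\Lambda(\sigma)-h(\rho))+1$, and it satisfies (CON) with $\dC\le e^{-n(\Lambda(\sigma)-\eta)}$.
\end{description}
Honest Alice uses a finite input alphabet that does not depend on $n$. \hfill$\square$
\end{thm}

Let $R_\alpha(E_A,E_D)$ be the supremum of the rates $R$ with the following property. For every $\eta>0$ and all large $n$, some protocol, of any message size, has $\epsilon_A\le e^{-n(E_A-\eta)}$ and $\delta_D\le e^{-n(E_D-\eta)}$ and satisfies (B$\alpha$) with $r_0=nR$.

\begin{thm}\label{TE}
Assume (W1) or (W2). Let $\rho<\bd<\tau$ satisfy $0<\Gamma(\rho,\tau)\le\Lambda(\rho)$. Then, for every $\alpha\in[\beta_\rho,\infty]$,
\begin{align}
R_\alpha\big(\Lambda(\tau),\Gamma(\rho,\tau)\big)=\frac{\alpha}{\alpha-1}\Lambda(\rho).
\end{align}
Every pair $(E_A,E_D)\in(0,E_0)^2$ equals $(\Lambda(\tau),\Gamma(\rho,\tau))$ for some such $\rho$ and $\tau$. \hfill$\square$
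\end{thm}

\begin{IEEEproof}
Theorem \ref{TD}(i) with $\sigma=\rho$ gives the lower bound. Since $K_\infty\le K_\alpha$, it suffices to prove the upper bound for $\alpha=\infty$. Let $R>\Lambda(\rho)$, and choose $\rho'<\rho$ with $\Lambda(\rho')<R$. Lemma \ref{L1}(iii) gives $\Gamma(\rho',\tau)<\Gamma(\rho,\tau)$. Hence there is $\tau'\in(\bd,\tau)$ with
\[
\Gamma(\rho',\tau')<\Gamma(\rho,\tau)\le\Lambda(\rho)<R .
\]
For small $\eta$, the splitting of Lemma \ref{L1}(ii) for $(\rho',\tau')$ satisfies \eqref{HYP} with $E_A=\Lambda(\tau)-\eta$ and $E_D=\Gamma(\rho,\tau)-\eta$. So Theorem \ref{TC} excludes $R$.

For the last statement, Lemma \ref{L2} gives $\sigma<\bd<\tau$ with $\Lambda(\sigma)=E_D$ and $\Lambda(\tau)=E_A$. By \eqref{E0}, $\Gamma(\sigma,\tau)\ge E_0>E_D$. By Lemma \ref{L1}(iii), some $\rho<\sigma$ has $\Gamma(\rho,\tau)=E_D<\Lambda(\rho)$.
\end{IEEEproof}

\subsection{Outline of proof of converse theorem}
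Suppose that the noise happens to look like $N_1+N_2$, which has probability about $e^{-nD_0}$. Consider an observer who sees the noiseless messages and $Z=X+N_1$. Dishonest Alice can imitate him by sending $Z$. Binding then implies that he knows $M$. Dishonest Bob can imitate him by treating the channel output as $Z$. Concealing then implies that he does not know $M$.

For an output-independent protocol, these imitations succeed with probabilities about $e^{-nD_{2|1}}$ and $e^{-nD_1}$. For a general protocol, the exponents become $nD_{2|1}-\gamma$ and $nD_1+\gamma$, where the random variable $\gamma$ depends on the protocol. We do not estimate $\gamma$. We only show that Alice's attack is affordable for the observer $X+N_1$, and that Bob's attack is affordable for the observer $X+N_2$. For every hybrid of these two observers the total cost is the same, so one of the two attacks is always affordable.

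\section{Application to bit-string commitment}\label{S6}
\subsection{The cost of a security level}
Let $n^*(\kappa)$ be the least $n$ for which some protocol has $\sM=2^\kappa$ and $\epsilon_A,\delta_D,\dC\le2^{-\kappa}$.

\begin{thm}\label{TK}
Under (W1) or (W2), over all interactive protocols,
\begin{align}
\lim_{\kappa\to\infty}\frac{n^*(\kappa)}{\kappa}=\frac{\log2}{E_0}.
\end{align}
\hfill$\square$
\end{thm}

\begin{IEEEproof}
Let $E>E'>E_0$. Suppose that $n^*(\kappa)\le n:=\lfloor\kappa\log2/E\rfloor$. By adding channel uses that are ignored, we may assume that the protocol has length $n$. By \eqref{LIST} with $\sL=1$, we have $K_\infty\le3\cdot2^{-\kappa}\le e^{-nE'}$ for large $\kappa$. By \eqref{E0} and Lemma \ref{L1}(ii), some splitting has $D_0,D_1,D_{2|1}<E'$. For large $\kappa$, this contradicts Theorem \ref{TC} with $E_A=E_D=R=E'$.

Next, let $0<E'<E<E_0$. Take $\sigma,\tau$ from Lemma \ref{L2}, and put $\rho=\sigma$. By \eqref{E0}, $\Gamma(\rho,\tau)\ge E_0>E$. Theorem \ref{TD}(ii) allows $\log\sM\le nE$ with all three errors at most $e^{-nE'}$. Hence $n^*(\kappa)\le\lceil\kappa\log2/E'\rceil$ for large $\kappa$.
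\end{IEEEproof}

For the binary symmetric channel, let $D_{\rm b}$ denote the binary divergence. Then \eqref{E0} reads
\begin{align}
E_0=\inf_{a\le p\le b}\max\Big\{D_{\rm b}(a\|p),\,D_{\rm b}(b\|p),\,
\max_{0<t\le1}\log\frac{t^{b}}{(1-p+pt)^{1-a}\,(p+(1-p)t)^{a}}\Big\}.
\end{align}
For the Gaussian channel it reads
\begin{align}
E_0=\frac12\inf_{0<a\le1\le b}\max\Big\{a-1-\log a,\ b-1-\log b,\ \max_{s\ge0}\Big[\log(1+s)+\frac{sa}{1+s}-sb\Big]\Big\}.
\end{align}
Numerically, $E_0\approx0.0067$ for $p=1/4$, and $E_0\approx0.021$ for the Gaussian channel. These values give the figures in Section \ref{S1}.

The lower bound on $n^*(\kappa)$ remains valid under every power constraint or constellation for honest Alice. It also remains valid when concealing is measured by variational distance, as in \cite{WNI,H}, because then $K_\infty\le2\cdot2^{-\kappa}$. We do not claim that it is tight in these cases.

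\subsection{The reliability function}
Let $E_{\rm oi}(R)$ be the supremum of the exponents $E$ with the following property. For all large $n$, some output-independent protocol has $\sM=\lceil e^{nR}\rceil$ and $\epsilon_A,\delta_D,\dC\le e^{-nE}$. We set $E_{\rm oi}(R)=0$ if no positive $E$ has this property.

\begin{thm}\label{TR}
Under (W1) or (W2), for every $R>E_0$,
\begin{align}
E_{\rm oi}(R)=\inf\max\big\{\Lambda(\sigma),\Lambda(\tau),\Gamma(\rho,\tau)\big\},\label{REL}
\end{align}
where the infimum is over $\rho\le\sigma\le\bd\le\tau$ with $h(\sigma)+\Lambda(\sigma)-h(\rho)\le R$. \hfill$\square$
\end{thm}

\begin{IEEEproof}[Proof of the direct part]
Denote the right-hand side of \eqref{REL} by $E^*$. Taking $\rho=\sigma$ shows that $E^*\le E_0$. Let $0<E<E^*$, and take $\sigma,\tau$ from Lemma \ref{L2}. If all small $\rho$ satisfied the constraint, Lemma \ref{L1}(iii) would give $E^*\le E$. On the other hand, $\rho=\sigma$ satisfies the constraint strictly. So some $\rho<\sigma$ satisfies it with equality, and then $\Gamma(\rho,\tau)\ge E^*>E$. Theorem \ref{TD}(ii) gives $E_{\rm oi}(R)\ge E$. The converse part is proved in Section \ref{S7B}.
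\end{IEEEproof}

\section{Proof of converse theorem}\label{S7}
We use the following elementary fact. Let $\Q$ and $\mathbb{P}$ be probability measures, and let $\ell$ be the logarithm of the ratio of their densities. For every event $\mathcal{E}$ and every $t$,
\begin{align}
\Q(\mathcal{E}\cap\{\ell\le t\})\le e^{t}\,\mathbb{P}(\mathcal{E}),\qquad \Q(\ell\le-t)\le e^{-t}.\label{CM}
\end{align}
Below, ``typically'' means with $\Q$-probability tending to one, uniformly over protocols.

\subsection{Proof of Theorem \ref{TC}}
We write $D_0,D_1,D_{2|1}$ without the argument $Q$. By \eqref{HYP}, we can choose $a<E_A$, $b<E_D$, and $c<R$ with
\begin{align}
a>D_0,\qquad \min\{b,c\}>D_{2|1},\qquad b+c>D_1+D_{2|1}.\label{ABC}
\end{align}

\noindent{\bf Step 1:} The reference experiment.

Let $U_A$ consist of the uniform message $M$ and Alice's randomness. Let $U_B$ be Bob's randomness, and let $T$ be the noiseless transcript of the Commit Phase. Under $\Q$, both parties are honest, and $Y_i=X_i+N_{0,i}$, where the $N_{0,i}$ are independent with law $Q_{N_1+N_2}$. Given $N_{0,i}$, we draw two independent pairs $(N_{1,i},N_{2,i})$ and $(N'_{1,i},N'_{2,i})$ from $Q$ conditioned on having sum $N_{0,i}$. For $0\le k\le n$, we define
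\begin{align}
Z^{(k)}_i:=\begin{cases}X_i+N'_{2,i}&(i\le k),\\ X_i+N_{1,i}&(i>k).\end{cases}
\end{align}
Let $V_k$ be the list of the entries of $T$ and $Z^{(k)}$ in order of time, where $Z_i^{(k)}$ is placed at the $i$-th channel use.

Let ${\rm ACC}$ be the event that the honest Reveal Phase ends with acceptance. It is determined by $(U_A,U_B,Y^n,T)$. On these variables, the log-likelihood ratio of $\Q$ to the true honest execution is a sum of $n$ i.i.d.\ terms with mean $D_0$. By (A) and \eqref{CM},
\begin{align}
\Q({\rm ACC}^c)\le o(1)+e^{na}\epsilon_A=o(1).\label{ACC}
\end{align}

\noindent{\bf Step 2:} Two attacks for each $k$.

Fix $k$, and write $u_i=z^{(k)}_i-x_i$ and $v_i=y_i-z^{(k)}_i$. The density $f_i(u,v)$ of $(u_i,v_i)$ is $f(v,u)$ for $i\le k$ and $f(u,v)$ for $i>k$. We factor it as $f_i(u)f_i(v|u)$.

Let $\chi_A$ be the indicator that Alice's messages in $T$ are those prescribed by $U_A$ and the earlier messages. Let $\chi_B$ be the corresponding indicator for Bob, which also depends on $U_B$ and $Y^n$. We take densities with respect to the laws of $U_A$ and $U_B$, the counting measure for $T$, and $\mu$ for the other coordinates. Under $\Q$, the tuple $(U_A,U_B,V_k,Y^n)$ has density
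\begin{align}
\chi_A\chi_B\prod_if_i(u_i,v_i).\label{FULL}
\end{align}
Hence $(U_A,V_k)$ has density
\begin{align}
\chi_A\,F^*\prod_if_i(u_i),\qquad
F^*:=\int\chi_B\prod_if_i(v_i|u_i)\,dP_{U_B}\,\mu^n(dy^n).\label{PART}
\end{align}
By the chain rule, the density of $V_k$ is a product $F_AF_B$. Here $F_B$ is the product of the conditional probabilities of Bob's messages given the earlier entries of $V_k$. The factor $F_A$ is the corresponding product for Alice's messages and the $Z_i^{(k)}$. On null histories, conditional laws are chosen arbitrarily. We put $\gamma_k:=\log(F^*/F_B)$, which is finite $\Q$-almost surely.

\emph{Bob's $k$-th attack.} Bob treats his channel outputs as $Z^{(k)}$. He draws each of his messages from its conditional law under $\Q$ given the earlier entries of $V_k$. Against honest Alice, $(U_A,V_k)$ then has density $\chi_AF_B\prod_iw(u_i)$. By \eqref{PART}, the log-likelihood ratio of $\Q$ to this experiment is
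\begin{align}
\ell^B_k=\sum_i\log\frac{f_i(u_i)}{w(u_i)}+\gamma_k.\label{LB}
\end{align}

\emph{Alice's $k$-th attack.} Alice draws her messages and the symbols $Z_i^{(k)}$ from their conditional laws under $\Q$ given the earlier entries of $V_k$. She sends $Z_i^{(k)}$ through the channel. After the Commit Phase, she draws $U_A$ from $\Q(\cdot|V_k)$ and opens honestly with it. Let $\mathbb{P}_k$ be the law of this experiment against honest Bob. Where $F_AF_B>0$, its density is
\begin{align*}
F_A\,\chi_B\prod_iw(v_i)\cdot\frac{\chi_AF^*\prod_if_i(u_i)}{F_AF_B}.
\end{align*}
By \eqref{FULL}, the log-likelihood ratio of $\Q$ to $\mathbb{P}_k$ is
\begin{align}
\ell^A_k=\sum_i\log\frac{f_i(v_i|u_i)}{w(v_i)}-\gamma_k.\label{LA}
\end{align}

\noindent{\bf Step 3:} The total cost.

Let $\iota(u,v):=\log\frac{f(u,v)}{w(u)w(v)}$. The term $\gamma_k$ cancels when we add \eqref{LB} and \eqref{LA}:
\begin{align}
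\ell^A_k+\ell^B_k=\sum_{i\le k}\iota(N'_{1,i},N'_{2,i})+\sum_{i>k}\iota(N_{1,i},N_{2,i}).
\end{align}
Each of the two sequences of terms is i.i.d.\ and integrable, with mean $D_1+D_{2|1}$. By the strong law of large numbers, all their partial sums are within $o(n)$ of their means. So \eqref{ABC} shows that, typically,
\begin{align}
\ell^A_k+\ell^B_k\le n(b+c)\quad\text{for all }0\le k\le n.\label{SUM}
\end{align}

\noindent{\bf Step 4:} The two ends.

Let $\bar f$ be the density of $Q_{N_1}$. Consider Bob's $0$-th attack, run over a channel with noise density $\bar f$ in place of $w$. The log-likelihood ratio of $\Q$ to this experiment is $\gamma_0$. By \eqref{CM}, typically $\gamma_0\ge-\sqrt n$. For $k=0$, the terms of the sum in \eqref{LA} have mean $D_{2|1}<b$. So typically $\ell^A_0\le nb$.

Next, consider Alice's $n$-th attack, also run over the channel with noise density $\bar f$. The log-likelihood ratio of $\Q$ to this experiment is
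\[
\ell^A_n-\sum_i\log\frac{\bar f(N'_{1,i})}{w(N'_{1,i})}.
\]
It is typically at least $-\sqrt n$. Hence, for every $\eta>0$, typically $\ell^A_n\ge n(D_1-\eta)$, and Step 3 gives $\ell^B_n\le n(D_{2|1}+2\eta)$. So typically $\ell^B_n\le nc$.

When these bounds and \eqref{SUM} hold, let $k+1$ be the least positive index with $\ell^B_{k+1}\le nc$. If $k=0$, then $\ell_k^A\le nb$ by the first bound. If $k>0$, then $\ell^B_k>nc$, and \eqref{SUM} gives $\ell_k^A\le nb$. Thus, typically,
\begin{align}
\text{there is }0\le k<n\text{ with }\ \ell^A_k\le nb\ \text{ and }\ \ell^B_{k+1}\le nc.\label{CROSS}
\end{align}

\noindent{\bf Step 5:} Use of the binding condition.

After the Commit Phase of her $k$-th attack, Alice can open $m$ by drawing $U_A$ from $\Q(\cdot|V_k,M=m)$. If $\Q(M=m|V_k)=0$, she opens $m$ in an arbitrary way. Let $p_m(V_k)$ be the resulting acceptance probability, and let $m_k(V_k)$ be a maximizer over $m$. For $m\neq m_k(V_k)$, the value $p_m(V_k)$ is at most the second largest one. So (D) gives $\mathbb{P}_k({\rm ACC},\,M\ne m_k(V_k))\le\delta_D$. By \eqref{CM},
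\begin{align}
\Q\big({\rm ACC},\ M\ne m_k(V_k),\ \ell^A_k\le nb\big)\le e^{nb}\delta_D.\label{BIND}
\end{align}

\noindent{\bf Step 6:} Use of the equivocation condition.

The lists $V_k$ and $V_{k+1}$ differ only at channel use $k+1$. Put $\Omega:=\G$ for finite $\G$, and $\Omega:=[-n,n]$ for $\G=\RR$. Since the first moments are finite, typically $N_{1,i}-N'_{2,i}\in\Omega$ for all $i\le n$.

Let $c_0$ bound the conditional density of $N_1$ given $N_1+N_2$. The pair $(N_{1,k+1},N_{2,k+1})$ is independent of $(U_A,U_B,Y^n,V_{k+1})$ given its sum. So the conditional density of $Z^{(k)}_{k+1}$ given $(U_A,V_{k+1})$ is at most $c_0$.

Let Bob run his $(k+1)$-th attack, add a uniform element of $\Omega$ to the symbol at use $k+1$, and apply $m_k$ to the resulting list. By (B$\infty$), he obtains $M$ with probability at most $e^{-nR}$. By \eqref{CM},
\begin{align}
\Q\big(M=m_k(V_k),\ \ell^B_{k+1}\le nc,\ N_{1,k+1}-N'_{2,k+1}\in\Omega\big)\le c_0\,\mu(\Omega)\,e^{n(c-R)}.\label{GUESS}
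\end{align}
We now combine \eqref{ACC} and \eqref{CROSS} with the sum of \eqref{BIND} and \eqref{GUESS} over $k$. This gives
\[
1-o(1)\le ne^{n(b-E_D)}+nc_0\,\mu(\Omega)\,e^{n(c-R)}.
\]
The right-hand side tends to zero, which is a contradiction. \hfill$\blacksquare$

\subsection{Converse part of Theorem \ref{TR}}\label{S7B}
Suppose that output-independent protocols attain an exponent $E>E^*$. Choose a feasible triple $(\rho,\sigma,\tau)$ in \eqref{REL} whose value is less than $E$. We may assume that
\begin{align}
h(\sigma)+\Lambda(\sigma)-h(\rho)<R.\label{STR}
\end{align}
Indeed, if equality holds, we slightly increase $\rho$ when $\rho<\sigma$, and we slightly increase both when $\rho=\sigma$.

We use the experiment $\Q$ for the splitting of Lemma \ref{L1}(ii), with $a,b<E$, $a>D_0$, and $b>D_{2|1}$. Write $Z^n=X^n+N_1^n$. By \eqref{ACC}, the bound on $\ell^A_0$ in Step 4, and \eqref{BIND}, typically $M=m_0(T,Z^n)$. Because the protocol is output-independent, $(M,T,X^n)$ is independent of the noise and has its honest law.

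Since $\rho\le\sigma\le\bd$, there is an independent variable $N_3$ such that $N_1+N_3$ has law $W_{\beta_\sigma}$. Under (W2), it is Gaussian. Under (W1), it is a mixture of the point mass at zero and the uniform law. We add i.i.d.\ copies of $N_3$ to $\Q$, and put $\tilde Y^n:=Z^n+N_3^n$. For $\eta>0$, we define
\begin{align*}
\nu(m|y^n,t)&:=\Pr[m_0(t,y^n-N_3^n)=m],&
\sL&:=e^{n(h(\sigma)-h(\rho)+2\eta)},&
\Psi(y^n,t)&:=\{m:\nu(m|y^n,t)\ge1/\sL\}.
\end{align*}
The list $\Psi$ has at most $\sL$ elements.

Compare $\Q$ with the experiment in which $N_1+N_3$ and $N_3$ keep their laws but are independent. In that experiment, the event $\{m_0(T,Z^n)=M\notin\Psi(\tilde Y^n,T)\}$ has probability at most $1/\sL$. The log-likelihood ratio of $\Q$ to it is
\[
\sum_i\log\frac{w_{\beta_\rho}(N_{1,i})}{w_{\beta_\sigma}(N_{1,i}+N_{3,i})},
\]
and its terms have mean $h(\sigma)-h(\rho)$. By \eqref{CM}, typically $M\in\Psi(\tilde Y^n,T)$.

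Finally, we change the noise law of $\tilde Y^n$ from $W_{\beta_\sigma}$ to $W$, which gives the honest execution. By \eqref{CM} and \eqref{LIST},
\[
(1-o(1))\,e^{-n(\Lambda(\sigma)+\eta)}\le\Pr[M\in\Psi(Y^n,T)]\le e^{-nE}+2\sL e^{-nR}.
\]
For small $\eta$, this contradicts $\Lambda(\sigma)<E$ and \eqref{STR}. \hfill$\blacksquare$

\section{Proof of direct theorem}\label{S8}
\subsection{Preparation}
The first lemma is a form of interactive hashing \cite{NOVY,CKS}. We include a proof because we need its dependence on $r$.

\begin{lem}\label{L3}
Let $S\subset\mathbb{F}_2^{l}$ and $r\ge1$. In each of $r$ rounds, Bob sends a fresh uniform linear functional on $\mathbb{F}_2^l$, and Alice replies with one bit. For every strategy of Alice, the probability that at least two elements of $S$ agree with all replies is at most $2r^2|S|2^{-r}$. \hfill$\square$
\end{lem}

\begin{IEEEproof}
Let $\Phi(j):=j\min\{j-1,r^2\}$. Suppose that $j$ elements remain before a round, and that the functional divides them into classes of sizes $j_0$ and $j_1$. Two distinct elements fall in the same class with probability $1/2$. Hence
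\[
\E[j_0(j_0-1)+j_1(j_1-1)]=\tfrac12j(j-1),\qquad \E(j_0-j_1)^2=j.
\]
If $j-1\le r^2$, the first identity gives $\E\,\Phi(\max\{j_0,j_1\})\le\Phi(j)/2$. Otherwise, the second gives
\[
\E\,\Phi(\max\{j_0,j_1\})\le r^2\,\frac{j+\sqrt j}{2}\le\Big(1+\frac1r\Big)\frac{\Phi(j)}2.
\]
After $r$ rounds, the mean of $\Phi$ is therefore at most $er^2|S|2^{-r}$. Since $\Phi(j)\ge2$ for $j\ge2$, the claim follows.
\end{IEEEproof}

The second lemma gives the alphabet of honest Alice.

\begin{lem}\label{L4}
Let $s,\beta,\xi>0$. There are a finite set $\cX\subset\G$ and a number $\Delta>0$ such that, for $X$ uniform on $\cX$ and $Y=X+N$,
\begin{align}
\E\,P_{X|Y}(X|Y)^s\le e^{\xi}\Delta^s\,\E\,w(N)^s,\qquad
\sup_{z\in\G}\sum_{x\in\cX}e^{-\beta d(z-x)}\le\frac{e^{\psi(\beta)+\xi}}{\Delta}.\label{GRID}
\end{align}
Under (W1), $\Delta=1$. Under (W2), $\Delta$ can be arbitrarily small. \hfill$\square$
\end{lem}

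\begin{IEEEproof}
Under (W1), take $\cX=\G$. Under (W2), take $\cX=\Delta\mathbb{Z}\cap[-1/\Delta,1/\Delta]$, where $1/\Delta$ is a large integer. The sum in \eqref{GRID} is at most $1+e^{\psi(\beta)}/\Delta$, which gives the second inequality. Further,
\[
\frac{P_{X|Y}(X|Y)}{\Delta}=\frac{w(N)}{\Delta\sum_{x\in\cX}w(Y-x)}
\]
converges to $w(N)$ in probability as $\Delta\to0$. It is at most $e^{1/2+|N|}$, as we see by keeping only the points $x$ within distance $1$ of $X$. Dominated convergence gives the first inequality.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{TD}}
\noindent{\bf Step 1:} The protocol.

Put $\beta:=\beta_\rho>1$. Put $s:=\beta_\rho-1$ in case (i), and $s:=\beta_\sigma-1\in(0,1]$ in case (ii). Let $\xi>0$ satisfy $(1+s)\xi<\eta$. We take $\cX$ and $\Delta$ from Lemma \ref{L4}, with $h(\rho)>\log\Delta$. Let $r$ be the least integer with
\begin{align}
2^r\ge\big(e^{h(\rho)+\xi}/\Delta\big)^n.\label{RDEF}
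\end{align}
The Commit Phase is as follows.
\begin{enumerate}
\item Alice sends $X^n\in\cX^n$. In case (i), $X^n$ is the message itself. In case (ii), it is uniform and independent of the message.
\item Alice sends a labeling $\pi:\cX^n\to\mathbb{F}_2^{n^2}$ with independent uniform values.
\item The parties run the $r$ rounds of Lemma \ref{L3}. Alice answers according to $\pi(X^n)$.
\item In case (ii), Alice draws $g:\cX^n\to\mathbb{Z}_{\sM}$ from a universal$_2$ family. She sends $g$ and $M+g(X^n)$.
\end{enumerate}
In the Reveal Phase, Alice sends a sequence $x^n\in\cX^n$, which determines the message. Bob accepts when $\pi$ is injective, $\pi(x^n)$ agrees with all replies, and $\sum_id(Y_i-x_i)\le n\tau$. This protocol is output-independent.

\noindent{\bf Step 2:} Proof of the verifiable condition (A).

The Chernoff bound gives $\Pr[\sum_id(N_i)>n\tau]\le e^{-n\Lambda(\tau)}$. Hence $\epsilon_A\le e^{-n\Lambda(\tau)}+|\cX|^{2n}2^{-n^2}$.

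\noindent{\bf Step 3:} Proof of the binding condition (D).

Fix Alice's inputs $z^n\in\G^n$ and an injective labeling. Both are chosen before Bob's first message. The noise is independent of her view. So she opens $x^n$ with probability at most
\[
p(x^n):=\Pr\Big[\sum_id(z_i-x_i+N_i)\le n\tau\Big].
\]
Write $\Gamma=\Gamma(\rho,\tau)$, and let $s_*>0$ attain \eqref{GAM}. Markov's inequality and \eqref{AFF} give
\[
p(x^n)\le\exp\Big(-n\Gamma+\theta(s_*)\Big[n\rho-\sum_id(z_i-x_i)\Big]\Big).
\]
For $u\ge0$, let $S_u:=\{x^n\in\cX^n:p(x^n)>e^{u-n\Gamma}\}$. Since $0<\theta(s_*)\le1$, every element of $S_u$ has $\sum_id(z_i-x_i)\le n\rho-u$. By \eqref{GRID} and \eqref{RDEF},
\[
|S_u|\le e^{\beta(n\rho-u)}\big(e^{\psi(\beta)+\xi}/\Delta\big)^n\le2^re^{-\beta u}.
\]
Different messages need different sequences. So the second largest $p_m$ exceeds $e^{u-n\Gamma}$ only if two elements of $\pi(S_u)$ agree with all replies. Lemma \ref{L3} gives
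\begin{align}
\delta_D\le e^{-n\Gamma}\Big(1+\int_0^\infty2r^2e^{-\beta u}e^{u}\,du\Big)=e^{-n\Gamma}\Big(1+\frac{2r^2}{\beta-1}\Big).
\end{align}
This suffices because $r=O(n)$.

\noindent{\bf Step 4:} Proof of the equivocation condition in case (i).

Write $P(x^n|y^n)$ for the posterior law of $X^n$ given $Y^n$, and put $J:=\E\,P(X^n|Y^n)^s$. Fix Bob's randomness, $Y^n$, and $\pi$. Whatever his strategy is, the replies divide $\cX^n$ into at most $2^r$ cells. H\"older's inequality over the cells and Jensen's inequality give
\[
K_{1+s}\le2^{rs/(1+s)}\,\E\|P(\cdot|Y^n)\|_{1+s}\le(2^{rs}J)^{1/(1+s)}.
\]
By \eqref{GRID}, \eqref{RDEF}, and \eqref{REN} with $t=\rho$, the right-hand side is at most $2e^{-n(\Lambda(\rho)-\xi)}$. Since $K_\alpha$ is nonincreasing in $\alpha$, case (i) follows.

\noindent{\bf Step 5:} Proof of the concealing condition in case (ii).

The labeling $\pi$ prevents dishonest Bob from creating cells of small posterior probability, as we now show. Call $x^n$ \emph{light} for $y^n$ when $P(x^n|y^n)\le2^{-r}n^{-4}$. Call $y^n$ \emph{good} when its light sequences have posterior probability at least $1/2$. Two applications of Markov's inequality show that $Y^n$ fails to be good with probability at most $2(2^rn^4)^sJ$.

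Fix a good $y^n$ and an affine subspace of $\mathbb{F}_2^{n^2}$ of codimension at most $r$. Consider the posterior probability of the light sequences that $\pi$ maps into this subspace. It is a sum of independent terms in $[0,2^{-r}n^{-4}]$, with mean at least $2^{-r-1}$. By the Chernoff bound, it is below $2^{-r-2}$ with probability at most $e^{-n^4/16}$. There are at most $2^{(n^2+1)r}=e^{O(n^3)}$ such subspaces.

Let $B'$ be Bob's view before the last message. For every adaptive strategy, the posterior law of $X^n$ given $B'$ is $P(\cdot|Y^n)$ conditioned on the preimage of one of these subspaces. Hence, for large $n$,
\begin{align}
P_{X^n|B'}(X^n|B')\le2^{r+2}P(X^n|Y^n)\label{CELL}
\end{align}
outside an event of probability at most $2(2^rn^4)^sJ+e^{-n^3}$.

We finish as in \cite{H11}. The message is independent of $(X^n,B',g)$. So
\[
I(M;B)\le\log\sM-H(g(X^n)|B',g)\le\E\log\big(1+\sM\,P_{X^n|B'}(X^n|B')\big),
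\]
where the second inequality uses Jensen's inequality over $g$ and universality. Since $\log(1+u)\le u^s/s$ for $0<s\le1$, the bound \eqref{CELL} gives
\begin{align}
I(M;B)\le\frac1s\,(2^{r+2}\sM)^sJ+\big(2(2^rn^4)^sJ+e^{-n^3}\big)\log(1+\sM).
\end{align}
By \eqref{GRID}, \eqref{RDEF}, the assumption on $\sM$, and \eqref{REN} with $t=\sigma$,
\[
(2^r\sM)^sJ\le2e\cdot e^{-n(\Lambda(\sigma)-(1+s)\xi)}.
\]
As $(1+s)\xi<\eta$, case (ii) follows. \hfill$\blacksquare$

\section{Conclusion}
We have derived a converse for exponentially secure commitment over additive noise channels that allows arbitrary interaction. It uses the binding condition (D) of secure list decoding. For $q$-ary symmetric channels and for the Gaussian channel without a power constraint, it gives the exact cost of $\kappa$-bit commitment at security level $\kappa$. It also gives the exact min-entropy equivocation rate whenever that rate is at least the binding exponent. In both cases, messages that depend on Bob's outputs do not improve the result.

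The question of \cite{WNI} is not completely settled by these results. Above the rate $E_0$, our formula for the reliability function is proved only for output-independent protocols. Below $E_0$, and in particular for a single bit, we have no matching converse, because \eqref{LIST} gives nothing when $1/\sM$ exceeds the probability of Bob's attack. The exact exponents for variational distance, for the weaker binding condition of \cite{WNI}, and for a finite power constraint also remain open.

\appendices
\section{Proof of Lemma \ref{L1}}
For each $s\ge0$, the variational formula for the divergence and \eqref{AFF} give
\[
D_{2|1}(Q)\ge\varphi(s)+\theta(s)\,\E\,d(N_1)-s\,\E\,d(N_1+N_2).
\]
This proves (i). Equality holds for the splitting $Q_s$ in which $N_1$ has law $W_{\beta_\rho}$ and the density of $N_2$ given $N_1=u$ is proportional to $w(v)e^{-sd(u+v)}$.

By \eqref{AFF}, the objective in \eqref{GAM} is concave in $s$, and its derivative is $\E_{Q_s}d(N_1+N_2)-\tau$. It tends to $-\infty$ as $s\to\infty$, so it has a maximizer $s$. Then $D_{2|1}(Q_s)=\Gamma(\rho,\tau)$. If $s>0$, the mean of $d(N_1+N_2)$ is $\tau$. If $s=0$, this mean lies in $[\bd,\tau]$, because $\E\,d(u+N)\ge\bd$ for all $u$.

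The law of $N_1+N_2$ belongs to the family $\{W_\beta\}$. Under (W2), $Q_s$ is a nondegenerate centered Gaussian law. Under (W1), the functions that are constant outside zero are closed under products and convolutions. Hence $D_0(Q_s)\le\Lambda(\tau)$, which proves (ii).

The function $\Gamma$ is finite and is a supremum of affine functions, so it is convex and continuous. At $s=0$, the derivative of the objective is $\bd+\theta'(0)\rho-\tau$. This is negative when $\tau>\bd$ and $\rho$ is small, which proves (iii). \hfill$\blacksquare$

\section{Proof of Lemma \ref{L2}}
Since $\theta'(0)>0$, we have $\Gamma(\bd,\bd)>0$. By continuity, $E_0>0$. For $\tau_1:=\bd+\theta'(0)\bd$, which is the mean of $d$ under $W*W$, we have $\Gamma(\bd,\tau_1)=0$. So $E_0\le\Lambda(\tau_1)$, and $\tau$ exists. The statement on $\sigma$ follows once we show $E_0\le D(W_2\|W)$. Under (W1), write $\lambda:=e^{-L}$ and $k:=q-1$.

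\noindent{\bf Case 1:} (W2), or (W1) with $k\lambda^2\le1/9$.

Let $N_1$ and $N_2$ be independent with law $W_2$. Under (W2), their sum has law $W$. Under (W1), the ratio of the probability of a nonzero value of the sum to that of zero is
\[
\frac{2\lambda^2+(k-1)\lambda^4}{1+k\lambda^4}\le\lambda^2(2+k\lambda^2)\le\lambda,
\]
because $\lambda\le1/3$. In both cases $\E\,d(N_1+N_2)\le\bd$. Lemma \ref{L1}(i), with $\beta_\rho=2$ and $\tau=\bd$, gives $E_0\le D(W_2\|W)$.

\noindent{\bf Case 2:} (W1) with $k\lambda^2>1/9$.

Choose $\beta\in(0,1)$ with $D(W_\beta\|W_1)=D(W_\beta\|W_0)=:c$. Let $N_0\sim W_\beta$ and $N_2\sim W$ be independent, and put $N_1:=N_0-N_2$. Then $\E\,d(N_1)\ge\bd$, and
\[
D_{2|1}=I(N_1;N_2)=H(N_1)-H(N_0)\le\log q-H(N_0)=c.
\]
Lemma \ref{L1}(i), with $\rho=\bd$ and $\beta_\tau=\beta$, gives $E_0\le c$. Moreover,
\begin{align*}
c&=\beta\psi(1)+(1-\beta)\psi(0)-\psi(\beta)\le\tfrac18\max_{[0,1]}\psi'',&
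D(W_2\|W)&=\int_1^2(t-1)\psi''(t)\,dt\ge\tfrac12\min_{[1,2]}\psi''.
\end{align*}
We have $\psi''(t)=L^2x/(1+x)^2$ with $x=k\lambda^t$. Let $t\in[1,2]$. If $x\ge1$, then $\psi''$ is increasing on $[0,t]$. If $x<1$, then $x>1/9$, and $\psi''(t)\ge L^2/16\ge\frac14\max\psi''$. In both cases, $\max_{[0,1]}\psi''\le4\psi''(t)$. Hence $c\le D(W_2\|W)$. \hfill$\blacksquare$

\end{document}
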